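# How Much Bias Can Recursive Differencing Remove? A Square-Root Law for Hölder Design Densities

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A kernel estimator of a conditional expectation $M$ inherits bias from two sources: the curvature of $M$ and the unevenness of the density $g$ of the regressors. The recursive differencing estimator of Shen and Klein (2017) reduces both by repeatedly subtracting an estimate of the localization error. With window $h$, its bias after $k$ stages is of order $h^{2k}$. That result assumes $2k$ derivatives of $g$, so each added stage calls for a stronger assumption on a function of no interest in itself. What can $k$ stages achieve when the smoothness of $g$ is held fixed? And should they all use the same window?

We answer both questions when $M$ and $g$ have Hölder smoothness $\beta\ge1$ and $\gamma>0$, with $g$ bounded away from zero. The kernel is a smooth, rapidly decreasing product density. The number of stages is fixed, each window is a power of the sample size $N$, and the estimator is evaluated away from the trimming boundary. For every such sequence of windows we find the exact exponents of the worst-case bias and risk.

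Write $h$ for the smallest window, which determines the order of the variance. With a common window, the bias order never exceeds $1+\gamma$, however many stages are used. Shrinking the windows removes this ceiling, but the order grows only like the square root of the number of stages. If $\beta\ge\sqrt{2\gamma k}+\gamma/2$, the best bias order $b_k$ satisfies
$$\sqrt{2\gamma k}-\gamma/2\ \le\ b_k\ \le\ \sqrt{2\gamma k}+1 .$$
The windows $h_j=h^{\sqrt{j/k}}$ achieve the lower bound, and for large $k$ their exponents are essentially the only optimal ones. They also leave the asymptotic variance equal to that of the regular kernel estimator. Finally, for every $\gamma>0$, a number of stages that does not depend on $N$ attains the minimax rate $N^{-\beta/(2\beta+d)}$ with $d$ regressors. For fixed $\gamma$ and large $\beta$, the least such number is $\beta^2/(2\gamma)+O(\beta)$.

With a common window, the recursion is Tukey's (1977) twicing, iterated, or $L_2$ boosting of the Nadaraya–Watson estimator (Di Marzio and Taylor (2008)). The closest earlier result is that of Park, Lee and Ha (2009). With one regressor, they obtain the minimax rate in about $\beta/2$ stages when $\gamma\ge\beta-1$. We show that this condition is necessary with a common window, and determine the number of stages needed without it. The rate itself has long been available from local polynomials (Stone (1980)). Our subject is what the recursion can and cannot do.

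Varying the window is not a new idea. Geometrically decreasing windows give the Laplacian pyramid of Rabin and Coifman (2012), whose convergence and stability on a fixed point set are studied by Leeb (2019). Sharon, Cohen and Wendland (2022) observe numerically that multiscale residual correction accelerates convergence. Abas and Sharon (2025) relate this to bias reduction and report a proof by Durst and Wendland for regular grids. These papers do not give rates for a random design. Cornillon, Hengartner and Matzner-Løber (2011) conjecture an advantage from weaker smoothers at later stages. If weaker is read as wider, we find that for worst-case rates the advantage lies the other way.

Section 2 defines the estimator and explains where the square root comes from. Section 3 states the large sample results, Section 4 works out examples with few stages, and Section 5 concludes. All proofs are in the Appendix.

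## 2 The Estimator

Let $Y_i=M(X_i)+\varepsilon_i$ with $X_i\in\mathbb R^d$ continuous, and let $K_{ji}(x)$ be the trimmed kernel weight on observation $i$ under window $h_j$. Starting from $\hat M_0=0$, the stage $j$ estimator is
$$\hat M_j(x)\equiv\frac{\sum_i\big[Y_i-(\hat M_{j-1}(X_i)-\hat M_{j-1}(x))\big]K_{ji}(x)}{\sum_iK_{ji}(x)} .$$
Equivalently, $\hat M_j=\hat M_{j-1}+\hat S_j(Y-\hat M_{j-1})$, where $\hat S_j$ is the kernel average with window $h_j$. We take this second form as the definition, with $0/0=0$. Unwinding it gives the familiar product formula (see Leeb (2019)):
$$\hat M_k(x)-M(x)=-\hat TM(x)+\sum_iw_i(x)\varepsilon_i,\qquad \hat T\equiv(I-\hat S_k)\cdots(I-\hat S_1).\tag{1}$$
The weights $w_i$ are those of $I-\hat T=\sum_{A}(-1)^{|A|+1}\hat S_A$. Here $A$ ranges over the nonempty sets of stages, and $\hat S_A$ applies the smoothers in $A$ in order of increasing stage.

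For intuition, suppose that a component of the current bias varies on a length scale $s>h_j$. Stage $j$ multiplies it by $(h_j/s)^2$. But the component also interacts with oscillations of $g$ on scales $t$ between $h_j$ and $s$. This creates new components on those scales, of relative size $(h_j/t)^2(t/s)t^\gamma$. A component created on scale $h_j$ is not reduced by another stage with the same window. Later windows must therefore be smaller.

Now measure scales by their exponents in $h$, and let $g$ oscillate on scales whose exponents are spaced $\ell$ apart. Each stage then adds about $\ell$ to the bias order. Passing through all of the scales adds about $\gamma/(2\ell)$. The least favorable density minimizes $k\ell+\gamma/(2\ell)$, and the minimum is $\sqrt{2\gamma k}$.

## 3 Large Sample Results

### 3.1 Definitions and Notation

**D1) Trimming.** The exterior and interior trimming sets are $\mathcal X\equiv[0,1]^d$ and $\mathcal X^I\equiv[\delta,1-\delta]^d$, with $0<\delta<1/2$.

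**D2) Windows.** For a fixed $r=(r_1,\dots,r_k)\in(0,1/d)^k$, let $h_j\equiv N^{-r_j}$, $\bar r\equiv\max_jr_j$ and $h\equiv N^{-\bar r}$.

**D3) Smoothers.** Let $K(u)\equiv\prod_{l=1}^d\phi(u_l)$, $K_t(v)\equiv t^{-d}K(v/t)$ and $K_{ji}(x)\equiv1\{X_i\in\mathcal X\}K_{h_j}(X_i-x)$. The population counterparts of $\hat S_j$ and $\hat T$ are
$$S_jf\equiv\frac{K_{h_j}*(fg)}{K_{h_j}*g},\qquad T\equiv(I-S_k)\cdots(I-S_1).$$

**D4) Hölder Norms.** Let $m$ be the largest integer strictly below $\alpha$. Then $\|f\|_{C^\alpha}$ is the sum of the sup norms of the derivatives of order at most $m$ and the $(\alpha-m)$-Hölder constants of those of order $m$.

**D5) Risk.** Fix a probability measure $\pi$ on $\mathcal X^I$ and let $\|f\|_\pi^2\equiv\int|f|^2d\pi$. This covers both pointwise and integrated loss. With $\mathcal P$ the class of models in A1)–A2), define
$$R_N(r)\equiv\sup_{\mathcal P}\big(E\|\hat M_k-M\|_\pi^2\big)^{1/2}.$$

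**D6) Paths.** A path is a sequence $0\le p_0\le p_1\le\dots\le p_k\le\bar r$ such that $p_j\le r_j$ whenever $p_j>p_{j-1}$. Such a stage $j$ is a *jump*. Define
$$\operatorname{cost}(p)\equiv\beta p_0+(p_k-p_0)+\gamma\sum_{\text{jumps }j}p_j+2\sum_{j=1}^k(r_j-p_j)_+,\qquad B(r)\equiv\inf_p\operatorname{cost}(p).$$
A path describes a bias component that lives on scale $N^{-p_j}$ after stage $j$.

**D7) Schedules.** The function $B$ is defined for all positive $r$ and is homogeneous of degree one. Call $a\equiv r/\bar r$ the *schedule*, so that $h_j=h^{a_j}$ and $N^{-B(r)}=h^{B(a)}$. Let $b_k$ be the supremum of $B(a)$ over all $k$-stage schedules.

### 3.2 Assumptions

Fix $\beta\ge1$, $\gamma>0$ and $L>2$.

**A1)** The pairs $(Y_i,X_i)$ are i.i.d. and $E(\varepsilon_i|X_i)=0$. The variance $\sigma^2(x)\equiv E(\varepsilon_i^2|X_i=x)$ lies in $[1/L,L]$ on $\mathcal X$.

**A2)** On $\mathcal X$, the conditional expectation and the density of $X_i$ coincide with functions $M$ and $g$ on $\mathbb R^d$ that satisfy $\|M\|_{C^\beta}\le L$, $\|g\|_{C^\gamma}\le L$ and $g\ge1/L$.

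**A3)** The function $\phi$ is an even probability density in the Schwartz class, such as the normal density.

### 3.3 Main Theorems

By Lemma 1 of the Appendix, $-TM$ equals the conditional bias up to a term of smaller order than the standard deviation. Theorem 1 gives its worst-case size for any windows, taken in any order.

**Theorem 1. Exact Exponents.** Assume A1)–A3). For every $k$ and every $r$ in D2):

a) $\sup_{\mathcal P}\|TM\|_\pi=N^{-B(r)+o(1)}$.

b) $R_N(r)=N^{-\min\{B(r),\,(1-d\bar r)/2\}+o(1)}$.

c) The supremum over $r$ of $\min\{B(r),(1-d\bar r)/2\}$ is $b_k/(2b_k+d)$.

The choice of windows is thus a finite dimensional problem. Theorem 2 describes its solution.

**Theorem 2. The Square-Root Law.**

a) For a common window, $B(a)=\min\{\beta,2k,1+\gamma\}$. If the first window is the smallest, then $B(a)\le1+\gamma$. Rearranging any windows from widest to narrowest never lowers $B(a)$.

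b) For every $k$,
$$\min\{\beta-\gamma,\ \sqrt{2\gamma k}-\gamma/2\}\ \le\ b_k\ \le\ \min\{\beta,\ 2k,\ 1+\sqrt{\gamma(2k-1)}\}.$$
For the schedule $a_j=\sqrt{j/k}$, $B(a)$ is at least the left side.

c) Fix $\gamma$ and let $k\to\infty$, allowing $\beta$ to vary with $k$. If nondecreasing schedules $a^{(k)}$ satisfy $B(a^{(k)})/\sqrt{2\gamma k}\to1$, then $\max_j|a^{(k)}_j-\sqrt{j/k}|\to0$.

In particular, the order $2k$ is attainable if and only if $\beta\ge2k$ and $\gamma\ge2k-1$. The next result counts the stages needed for the minimax rate, with no logarithmic loss.

**Theorem 3. Number of Stages.** Assume A1)–A3). Let $k^*$ be the least $k$ for which some $r$ in D2) gives $R_N(r)=O(N^{-\beta/(2\beta+d)})$. Then
$$\max\Big\{\frac\beta2,\ \frac{(\beta-1)^2}{2\gamma}+\frac12\Big\}\ \le\ k^*\ \le\ \frac{\beta^2}{2\gamma}+\frac{\beta+3}{2}.$$
With $m\equiv\lfloor\beta^2/(2\gamma)\rfloor+1$, the rate is attained by
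$$k=m+\lfloor(\beta+1)/2\rfloor,\qquad r_j=\frac{\min\{1,\sqrt{j/m}\}}{2\beta+d}.$$
If $\gamma<\beta-1$, no fixed number of stages with a common window attains it.

When the last window is strictly the narrowest, as under $a_j=\sqrt{j/k}$, the earlier stages do not affect even the constant in the variance. Hengartner, Matzner-Løber, Rouvière and Burr (2009) found this effect for a two-step multiplicative correction.

**Theorem 4. Asymptotic Normality.** Fix a model in $\mathcal P$ and $x\in\mathcal X^I$, and assume A3). Suppose that $\sigma^2$ is continuous at $x$ and that $E(|\varepsilon_i|^3|X_i)$ is bounded on $\mathcal X$. If $r_j<r_k$ for all $j<k$ and $B(r)>(1-dr_k)/2$, then
$$\sqrt{Nh^d}\,\big[\hat M_k(x)-M(x)\big]\xrightarrow{d}N\Big(0,\ \frac{\sigma^2(x)}{g(x)}\int K^2\Big).$$

## 4 Examples

For few stages, $b_k$ can be computed exactly from Lemma 5 of the Appendix.

Consider two stages with $\gamma<1$ and $\beta\ge2$. For the schedule $(a,1)$,
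$$B=\min\{2-(1-\gamma)a,\ 1+\gamma+\gamma a\}.$$
The best choice is $a=1-\gamma$, which gives $b_2=1+2\gamma-\gamma^2$. Take three regressors and $\gamma=1/2$. A common window then gives a risk exponent of at most $1/4$ at every stage. Two stages with $h_1=N^{-1/13}$ and $h_2=N^{-2/13}$ give $7/26$.

Next consider a Lipschitz density, $\gamma=1$, with $\beta\ge8/3$. Here $b_1=b_2=2$, so a second stage gains nothing under any windows. For three stages with $a_1\le a_2\le a_3=1$, the sets $\{0,a_1\}$ and $\{0,a_1,a_2\}$ in Lemma 5 give $B\le\min\{4-2a_1,\,2+a_1\}\le8/3$. The schedule $(2/3,1,1)$ attains this bound, so $b_3=8/3$.

Semiparametric arguments often require a first step whose risk exponent exceeds $1/4$. By Theorem 1, some choice of windows achieves this exactly when $b_k>d/2$. For $d\ge2$ and $\beta>d/2+\gamma$, Theorem 2 shows that $k>(d+\gamma)^2/(8\gamma)$ is sufficient and $k>(d-2)^2/(8\gamma)+1/2$ is necessary. With the smoothness of $g$ fixed, the required number of stages is quadratic in the dimension.

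## 5 Conclusions

Recursive differencing can deliver any bias order for a sufficiently smooth conditional expectation under any positive Hölder smoothness of the density. To do so it must change its window between stages, and order $b$ requires about $b^2/(2\gamma)$ stages for large $b$. The exponents of asymptotically optimal windows follow the profile $\sqrt{j/k}$, which involves neither $\gamma$ nor the dimension.

These are worst-case asymptotic statements. The least favorable models depend on $N$, and the constants depend on $k$. We have not studied finite sample performance, data-driven windows or the estimation of index parameters.

## References

[1] Abas, A. and N. Sharon (2025): "Bias Reduction by Multiscale Quasi-Interpolation for Scalar- and Manifold-Valued Functions," arXiv:2507.06707.

[2] Cornillon, P.-A., N. Hengartner and E. Matzner-Løber (2011): "Recursive Bias Estimation for Multivariate Regression Smoothers," arXiv:1105.3430.

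[3] Di Marzio, M. and C. C. Taylor (2008): "On Boosting Kernel Regression," *Journal of Statistical Planning and Inference*, 138, 2483-2498.

[4] Hengartner, N., E. Matzner-Løber, L. Rouvière and T. Burr (2009): "Multiplicative Bias Corrected Nonparametric Smoothers," arXiv:0908.0128.

[5] Hochbaum, D. S. and W. Maass (1985): "Approximation Schemes for Covering and Packing Problems in Image Processing and VLSI," *Journal of the ACM*, 32, 130-136.

[6] Leeb, W. (2019): "Properties of Laplacian Pyramids for Extension and Denoising," arXiv:1909.07974.

[7] Park, B. U., Y. K. Lee and S. Ha (2009): "$L_2$ Boosting in Kernel Regression," *Bernoulli*, 15, 599-613.

[8] Rabin, N. and R. R. Coifman (2012): "Heterogeneous Datasets Representation and Learning Using Diffusion Maps and Laplacian Pyramids," *Proceedings of the SIAM International Conference on Data Mining*.

[9] Sharon, N., R. S. Cohen and H. Wendland (2022): "On Multiscale Quasi-Interpolation of Scattered Scalar- and Manifold-Valued Functions," arXiv:2210.14333.

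[10] Shen, C. and R. Klein (2017): "Recursive Differencing: Bias Reduction with Regular Kernels," Working Paper 2017-01, Department of Economics, Rutgers University.

[11] Stone, C. J. (1980): "Optimal Rates of Convergence for Nonparametric Estimators," *Annals of Statistics*, 8, 1348-1360.

[12] Tukey, J. W. (1977): *Exploratory Data Analysis*, Addison-Wesley.

## 6 Appendix

Throughout, $N$ is large, and $C,c$ are positive constants that depend neither on $N$ nor on the model in $\mathcal P$. We write $O(N^{-\infty})$ for a term smaller than every power of $N$.

The proofs use a form of $B$ that ignores the order of the stages. Let $Q\subset[0,\bar r]$ be finite with least element $q_0$. For $t\ge q_0$, let $\lfloor t\rfloor_Q$ be the largest element of $Q$ not exceeding $t$. Define
$$\Phi(Q)\equiv\beta q_0+(\max Q-q_0)+\gamma\sum_{q\in Q\setminus\{q_0\}}q+2\sum_{j:\,r_j\ge q_0}\big(r_j-\lfloor r_j\rfloor_Q\big).$$
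Lemma 5 shows that $B(r)\le\Phi(Q)$ for every $Q$. It also shows that for nondecreasing $r$, equality holds for some $Q\subset\{0,r_1,\dots,r_k\}$.

### 6.1 Proofs of Main Theorems

**Proof of Theorem 1.** Part a) follows from Lemmas 3 and 4. For b), from (1):
$$E\|\hat M_k-M\|_\pi^2=E\|\hat TM\|_\pi^2+E\int\sum_iw_i(x)^2\sigma^2(X_i)\,d\pi(x).$$
Each $\hat S_j$ has nonnegative weights with sum at most one, so both integrands are bounded. The complement of the event in Lemma 1 therefore contributes $O(N^{-2})$. That lemma now gives
$$R_N(r)\asymp\sup_{\mathcal P}\|TM\|_\pi+(Nh^d)^{-1/2},\tag{2}$$
and b) follows from a).

For c), fix a schedule $a$. Every path costs at least $p_k+2(1-p_k)\ge1$, so $B(a)\ge1$. The quantity $\min\{\bar rB(a),(1-d\bar r)/2\}$ is largest at $\bar r=1/(2B(a)+d)$, where it equals $B(a)/(2B(a)+d)$. Take the supremum over $a$. ■

**Proof of Theorem 2.** We apply Lemma 5 with $r=a$. For a common window, the sets $\{1\}$, $\{0\}$ and $\{0,1\}$ give $\beta$, $2k$ and $1+\gamma$. If $a_1=1$, the path $(0,1,\dots,1)$ costs $1+\gamma$. Since $\Phi$ does not depend on the order of the stages, Lemma 5 also gives the last claim in a).

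For the upper bound in b), the sets $\{1\}$ and $\{0\}$ give $b_k\le\min\{\beta,2k\}$. This suffices when $\gamma\ge2k-1$. Otherwise we average over shifts of a grid, a standard device in approximation algorithms (Hochbaum and Maass (1985)). Let $\ell\equiv\sqrt{\gamma/(2k-1)}<1$, let $\zeta$ be uniform on $(0,1)$, and set
$$Q\equiv\{0\}\cup\big[\ell(\zeta+\mathbb Z)\cap(0,1]\big].$$
Then $E\max Q=1-\ell/2$, $E\sum_{q\in Q}q=1/(2\ell)$ and $E(a_j-\lfloor a_j\rfloor_Q)\le\ell/2$. For every schedule, therefore,
$$B(a)\le E\,\Phi(Q)\le1+(k-\tfrac12)\ell+\frac\gamma{2\ell}=1+\sqrt{\gamma(2k-1)} .$$

For the lower bound, we treat a family of schedules that also serves for Theorem 3. Let $k=m+n$, $a_j\equiv\min\{1,\sqrt{j/m}\}$, $a_0\equiv0$ and $H\equiv\sqrt{2\gamma m}$. For $u=a_i$ and $v=a_l$ with $0\le i<l\le m$, concavity of the square root gives
$$(v-u)+2\sum_{i<j<l}(a_j-u)\ \ge\ (l-i)(v-u)=m(v+u)(v-u)^2.\tag{3}$$
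Also,
$$m(v-u)^2+\gamma/2\ge H(v-u).\tag{4}$$
Take $Q\subset\{a_0,\dots,a_m\}$, with least element $p$ and greatest element $q$. Two consecutive elements $u<v$ contribute to $\Phi(Q)$ the left side of (3) plus $\gamma v$. Write $\gamma v=\frac\gamma2(v+u)+\frac\gamma2(v-u)$. By (3) and (4), the contribution is at least $H(v^2-u^2)+\frac\gamma2(v-u)$.

By (3) with $v=1$, the stages with $a_j>q$ contribute at least $m(1+q)(1-q)^2+(2n+1)(1-q)$. Summing,
$$\Phi(Q)\ge\beta p+H(q^2-p^2)+\tfrac\gamma2(q-p)+m(1+q)(1-q)^2+(2n+1)(1-q).\tag{5}$$
Now set $n=0$, drop the last term, and apply (4) with $(u,v)=(q,1)$:
$$\Phi(Q)\ge\beta p+H(1-p^2)-\tfrac\gamma2(1+p).$$
The right side is concave in $p\in[0,1]$, so it is at least $\min\{H-\gamma/2,\ \beta-\gamma\}$. This proves b).

For c), let $\nu_k$ be the empirical distribution of the $a_j^{(k)}$, and let $\nu$ be its weak limit along a subsequence. Take a continuous $\lambda>0$ on $[0,1]$. Let $Q$ consist of $0$ and those $q\in(0,1]$ with $\int_0^q\lambda\in\ell(\zeta+\mathbb Z)$. Then
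$$E\sum_{q\in Q}q=\frac1\ell\int_0^1t\lambda(t)\,dt,\qquad 2E(t-\lfloor t\rfloor_Q)\le\ell\Big[\frac1{\lambda(t)}+o(1)\Big],$$
uniformly in $t$ as $\ell\to0$. Hence
$$B(a^{(k)})\le1+k\ell\Big[\int\lambda^{-1}d\nu_k+o(1)\Big]+\frac\gamma\ell\int_0^1t\lambda(t)\,dt .$$
Take $\ell$ to be a constant multiple of $k^{-1/2}$, pass to the limit, and optimize the constant. The hypothesis yields
$$1\le\int\lambda^{-1}d\nu\cdot\int_0^12t\lambda(t)\,dt .$$
Equality holds at $\lambda\equiv1$, so the first variation vanishes there. That is, $\int f\,d\nu=\int_0^12tf(t)\,dt$ for every continuous $f$. Thus $\nu_k$ converges to the law with distribution function $t^2$, and its quantile function converges uniformly to the square root. ■

**Proof of Theorem 3.** If the rate is attained, Theorem 1b) gives $\bar r\le1/(2\beta+d)$ and $B(r)\ge\beta/(2\beta+d)$. Hence $B(a)\ge\beta$. The lower bound on $k^*$ follows from Theorem 2b), and the claim about a common window from Theorem 2a).

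For sufficiency, consider the schedule in (5), and suppose that $H\ge\beta$ and $2n+1\ge\beta$. Then $H(q+p)-\beta\ge-H(1-q)$ and $1+q\ge q-p$. From (5) and (4),
$$\Phi(Q)-\beta\ \ge\ (q-p)\big[\tfrac\gamma2-H(1-q)+m(1-q)^2\big]\ \ge\ 0 .$$
Hence $B(a)=\beta$.

The stated $m$ and $n=\lfloor(\beta+1)/2\rfloor$ satisfy both conditions strictly. The conditions therefore continue to hold with $(\beta,\gamma)$ replaced by some $\beta'>\beta$ and $\gamma'\in(0,\gamma)$. By the second part of Lemma 3, $\|TM\|_\infty\le Ch^\beta$. The rate follows from (2). ■

**Proof of Theorem 4.** By Lemmas 1a) and 3, $\hat TM(x)=o_p((Nh^d)^{-1/2})$. Every $A\ne\{k\}$ has $\min A<k$. By Lemma 1b), the conditional variance of $\hat S_A\varepsilon(x)$ is then $o_p(1/(Nh^d))$.

The only remaining term in (1) is $\hat S_k\varepsilon(x)$, the noise term of the regular kernel estimator. Its weights are uniformly $O_p(1/(Nh^d))$. By the law of large numbers, $Nh^d$ times its conditional variance converges in probability to $\sigma^2(x)\int K^2/g(x)$. Lyapunov's theorem, applied conditionally on the regressors, completes the proof. ■

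### 6.2 Intermediate Lemmas and Proofs

The first lemma replaces the sample smoothers by their population counterparts. Part a) extends a remainder bound of Park, Lee and Ha (2009) to unequal windows.

**Lemma 1. Sampling Error.** There is an event determined by the regressors, with probability at least $1-N^{-2}$, on which the following hold for all $x\in\mathcal X^I$:

a) $|\hat TM(x)-TM(x)|\le C(h\log N)^{1/2}(Nh^d)^{-1/2}$.

b) The squared weights of $\hat S_A$ at $x$ sum to at most $C/(Nh_{\min A}^d)$.

c) $c/(Nh^d)\le\sum_iw_i(x)^2\le C/(Nh^d)$.

**Proof.** Let $\psi(u)\equiv(1+|u|)^{-d-1}$, so that $(1+|u|)(K+|\nabla K|)\le C\psi$. Consider a smoother $S$ with window $t$, formed from a measure $\mu$. Suppose that $\int K_t(y-x)d\mu(y)\ge c$ and $\int t^{-d}\psi((y-x)/t)d\mu(y)\le C$ for $x$ in a convex set that carries $\mu$.

The weights $W(x,y)$ of $S$ integrate to one, so $\nabla Sf(x)=\int\nabla_xW(x,y)[f(y)-f(x)]d\mu(y)$. They also satisfy $(W+t|\nabla_xW|)\,|y-x|\le Ct^{1-d}\psi((y-x)/t)$. On that set, therefore,
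$$|Sf-f|\le Ct\operatorname{Lip}(f),\qquad\operatorname{Lip}(Sf)\le C\operatorname{Lip}(f).\tag{6}$$
This applies to $S_j$ on $\mathbb R^d$. Since $\beta\ge1$, the nonrandom functions $f_j\equiv(I-S_{j-1})\cdots(I-S_1)M$ have sup norms and Lipschitz constants at most $C$.

Let $F_x(y)$ be $1\{y\in\mathcal X\}$ times one of
$$K\Big(\frac{y-x}{h_j}\Big),\qquad\psi\Big(\frac{y-x}{h_j}\Big),\qquad K\Big(\frac{y-x}{h_j}\Big)\frac{f_j(y)-f_j(x)}{h_j}.$$
Each is bounded, has second moment at most $Ch_j^d$, and is $C/h_j$-Lipschitz in $x$. Apply Bernstein's inequality on a grid of polynomial size. With probability at least $1-N^{-2}$, for all $j$ and all three choices,
$$\sup_{x\in\mathcal X}\Big|\frac1{Nh_j^d}\sum_i\big[F_x(X_i)-EF_x(X_i)\big]\Big|\le C\eta_j,\qquad\eta_j\equiv\Big(\frac{\log N}{Nh_j^d}\Big)^{1/2}\to0 .$$
We work on this event. As $K$ is a product of even densities, $\int_{\mathcal X}K_{h_j}(y-x)g(y)dy\ge c$ for all $x\in\mathcal X$. Hence the sample denominators are at least $c$ on $\mathcal X$, and (6) applies to $\hat S_j$ there.

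For a), let $\Delta_j\equiv(S_j-\hat S_j)f_j$. Telescoping gives
$$\hat TM-TM=\sum_j(I-\hat S_k)\cdots(I-\hat S_{j+1})\Delta_j .$$
On $\mathcal X'\equiv[\delta/2,1-\delta/2]^d$, trimming changes the expectations above by $O(N^{-\infty})$. Comparing the ratios $\hat S_jf_j-f_j$ and $S_jf_j-f_j$ then gives $|\Delta_j|\le Ch_j\eta_j$ on $\mathcal X'$. Elsewhere, $|\Delta_j|\le C$.

Starting in $\mathcal X^I$, a product of at most $k$ smoothers can leave $\mathcal X'$ only through a step longer than $\delta/(2k)$. Such steps have total weight $O(N^{-\infty})$. Part a) follows because $h_j^{1-d/2}\le h^{(1-d)/2}$.

For b), the weight vector of $\hat S_A$ is a convex combination of weight vectors of $\hat S_{\min A}$. Its entries are nonnegative, sum to one, and are at most $C/(Nh^d_{\min A})$. This proves b) and the upper bound in c).

For the lower bound, let $f(y)\equiv(1-\epsilon|y-x|/h)_+$. Apply the second bound in (6) until the stage with window $h$, and the first bound at that stage. Each later stage at most doubles the sup norm. So $|\hat Tf(x)|\le C\epsilon\le1/2$ for a small fixed $\epsilon$, and $\sum_iw_i(x)f(X_i)=1-\hat Tf(x)\ge1/2$. The bound for $\psi$ gives $\sum_{X_i\in\mathcal X}f(X_i)^2\le CNh^d$. The result follows from Cauchy–Schwarz. ■

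To follow the bias from scale to scale, let $\mathcal D\equiv\{1,\frac12,\frac14,\dots\}$ and
$$|f|_{s,m}\equiv\max_{|\alpha|\le m}s^{|\alpha|}\|\partial^\alpha f\|_\infty .$$
This norm is nondecreasing in $s$ and submultiplicative up to a constant. If $F\ge c$ and $|F|_{s,m}\le C$, then $|1/F|_{s,m}\le C$. Further, $|K_s*F|_{s,m}\le C\|F\|_\infty$, and for $t\le s$,
$$|f(\cdot+v)-f(\cdot+v')|_{t,m}\le C\,\frac{|v-v'|}{s}\,|f|_{s,m+1}.\tag{7}$$

We use the standard Littlewood–Paley approximation. Let $\chi$ be smooth and compactly supported, with integral one and vanishing moments of orders $1,\dots,\lceil\max\{\beta,\gamma\}\rceil$. Put $\chi_t\equiv t^{-d}\chi(\cdot/t)$. For $(F,\theta)=(g,\gamma)$ or $(M,\beta)$, every $m$ and every $t\le1$, Taylor's theorem gives
$$\|F-\chi_t*F\|_\infty\le Ct^\theta,\qquad|\chi_t*F|_{t,m}\le C,\qquad|(\chi_t-\chi_{2t})*F|_{t,m}\le Ct^\theta.\tag{8}$$
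After rescaling $\chi$ once, we may assume that $G_t\equiv\chi_t*g\ge1/(2L)$ for all $t\le1$.

**Lemma 2. One Stage.** Let $s\in\mathcal D$ and $|f|_{s,m+2}\le1$. Then
$$(I-S_j)f=f_s+\sum_{t\in\mathcal D,\ h_j\le t<s}f_t,$$
where
$$|f_s|_{s,m}\le C\min\{1,h_j/s\}^2,\qquad|f_t|_{t,m}\le C(h_j/t)^2(t/s)\,t^\gamma .$$

**Proof.** In this proof write $h$ for $h_j$. If $h>s$, then $|S_jf|_{s,m}\le|S_jf|_{h,m}\le C$, and we take $f_s=(I-S_j)f$.

Suppose that $h\le s$, and let $t_*$ be the element of $\mathcal D$ in $[h,2h)$. Write $S^G$ for the smoother with $G$ in place of $g$. Then
$$S_j=S^{G_s}+\sum_{t_*\le t<s}(S^{G_t}-S^{G_{2t}})+(S^g-S^{G_{t_*}}).\tag{9}$$
Let $U$ and $V$ be independent with density $K$, and abbreviate $F(x+hU)$ by $F_U$. For the first term, with $G=G_s$,
$$(S^Gf-f)\,(K_h*G)=G\,E[f_U-f]+E[(f_U-f)(G_U-G)].$$
Both parts have $|\cdot|_{s,m}$ norm at most $C(h/s)^2$. For the first, use Taylor's theorem and $EU=0$. For the second, use (7) twice. The same bound holds after division by $K_h*G$.

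For the other terms in (9), we use the identity
$$\begin{aligned}(S^{G+\Delta}f-S^Gf)\,(K_h*G)\,(K_h*(G+\Delta))&=E[(f_U-f_V)\Delta_UG_V]\\&=\tfrac12E[(f_U-f_V)(\Delta_UG_V-\Delta_VG_U)].\end{aligned}\tag{10}$$
Take $G=G_{2t}$ and $\Delta=G_t-G_{2t}$, and write
$$\Delta_UG_V-\Delta_VG_U=(\Delta_U-\Delta_V)G_V+\Delta_V(G_V-G_U).$$
By (7) and (8), the two factors in the last line of (10) have $|\cdot|_{t,m}$ norms at most $C|U-V|h/s$ and $C|U-V|(h/t)t^\gamma$. Taking expectations and dividing gives the stated bound for $f_t$.

Finally, take $G=G_{t_*}$ and $\Delta=g-G$, so that $\|\Delta\|_\infty\le Ch^\gamma$. The middle expression in (10) equals
$$\iint K_h(y-x)K_h(z-x)[f(y)-f(z)]\Delta(y)G(z)\,dy\,dz .$$
Derivatives in $x$ fall on the kernels, and $|f(y)-f(z)|\le C|y-z|/s$. The last term of (9), applied to $f$, therefore has $|\cdot|_{t_*,m}$ norm at most $C(h/s)h^\gamma$. Since $t_*\asymp h$, it can be absorbed in $f_{t_*}$ if $t_*<s$, and in $f_s$ if $t_*=s$. ■

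Iterating Lemma 2 produces the paths of D6).

**Lemma 3. Upper Bound.** Uniformly over $\mathcal P$,
$$\|TM\|_\infty\le C(\log N)^{k+1}N^{-B(r)}.$$
Suppose further that for some $\beta'>\beta$ and $\gamma'\in(0,\gamma)$, the value of $B(r)$ computed with $(\beta',\gamma')$ is $\beta'\bar r$. Then $\|TM\|_\infty\le Ch^\beta$.

**Proof.** By (8), $M=\sum_{s\in\mathcal D,\,s\ge h}M_s+M'$, where $|M_s|_{s,2k}\le Cs^\beta$ and $\|M'\|_\infty\le Ch^\beta$. We have $\|TM'\|_\infty\le2^k\|M'\|_\infty$.

Apply Lemma 2 to each $M_s$ and then to each resulting piece, with $m=2k-2,\dots,0$. The final pieces are indexed by scales $s_0\ge\dots\ge s_k\ge h$ in $\mathcal D$, with $s_j\ge h_j$ whenever $s_j<s_{j-1}$. Writing $s_j=N^{-p_j}$ gives a path $p$. The corresponding piece is bounded by
$$Cs_0^\beta\,\frac{s_k}{s_0}\prod_{\text{jumps }j}s_j^\gamma\ \prod_{j=1}^k\min\{1,h_j/s_j\}^2=CN^{-\operatorname{cost}(p)} .$$
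There are at most $C(\log N)^{k+1}$ pieces, and the constant path $\bar r$ shows that $B(r)\le\beta\bar r$. This proves the first claim.

Under the further hypothesis,
$$N^{-\operatorname{cost}(p)}\le h^{\beta'}s_0^{\beta-\beta'}\prod_{\text{jumps }j}s_j^{\gamma-\gamma'} .$$
There are $2^k$ possible sets of jumps. For each, the sums over the jump scales are convergent geometric series, and the sum over $s_0\ge h$ is at most $Ch^{\beta-\beta'}$. ■

For the converse, we must show that contributions from different paths cannot cancel. We give the density one oscillation for each jump, and isolate a term in which all leading contributions have the same sign.

**Lemma 4. Lower Bound.** For every $\epsilon>0$, $\sup_{\mathcal P}\|TM\|_\pi\ge cN^{-B(r)-\epsilon}$.

**Proof.** Take a path with cost below $B(r)+\epsilon$, and let $q_0<\dots<q_n$ be its distinct values. Raise $q_0$ slightly and lower the other values slightly. We may then assume that $q_0>0$, that no $q_l$ equals any $r_j$, and that $p_j<r_j$ at every jump, with the cost still below $B(r)+\epsilon$. It does not matter if $q_0$ now exceeds $\bar r$. Constants below may depend on this path.

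*The models.* All functions depend only on the first coordinate, so the kernel reduces to $\phi$. Let $U$ have density $\phi$, variance $\mu_2>0$ and characteristic function $\hat\phi$. Put $\omega_l\equiv N^{q_l}$ and $e_\omega(x)\equiv e^{\mathrm i\omega x_1}$. For $z,z'\in\mathbb C^n$, define
$$g\equiv\tfrac12e^u,\qquad u\equiv\sum_{l=1}^n\omega_l^{-\gamma}\big(z_le_{\omega_l}+z'_le_{-\omega_l}\big).$$
We have $\|\omega^{-\gamma}e_\omega\|_{C^\gamma}\le C$ for $\omega\ge1$, and $C^\gamma$ is closed under products. So for a small fixed $\epsilon_0<1$, $g$ satisfies A2) and $g\le1$ whenever $z'=\bar z$ and all $|z_l|\le\epsilon_0$. Place the remaining probability outside $\mathcal X$, and use standard normal errors.

The real and imaginary parts of $\epsilon_0\omega_0^{-\beta}e_{\omega_0}$ are admissible choices of $M$. It therefore suffices to find such a $z$ with
$$\omega_0^{-\beta}\|Te_{\omega_0}\|_\pi\ge cN^{-\operatorname{cost}(p)}.\tag{11}$$
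If $n=0$, then $Te_{\omega_0}=\prod_j[1-\hat\phi(h_j\omega_0)]e_{\omega_0}$ and (11) is immediate. Assume that $n\ge1$.

*Reduction to one coefficient.* Let $F_x(z,z')\equiv Te_{\omega_0}(x)$. On the polydisc of radius $\rho\equiv\omega_1^\gamma/(8n)$ we have $|u|\le1/4$. There the denominators stay away from zero, and $F_x$ is holomorphic and bounded by $3^k$. By Cauchy's estimates, its Taylor polynomial of degree $D$ approximates it within $C\rho^{-D-1}$ on the unit polydisc. As $\rho$ grows like a power of $N$, we can fix $D\ge n$ so that this error is $o(N^{-\operatorname{cost}(p)})$.

The root mean square of $P(z,\bar z)$ over $\{|z_l|\le\epsilon_0\}$ is a norm on the polynomials $P$ of degree at most $D$. It therefore dominates each coefficient, up to a constant. Integrating over $x$ and choosing $z$, we obtain (11) if the following holds. For some $J\subset\{1,\dots,n\}$, the coefficient of $\prod_{l\in J}z_l$ in $F_x$ has modulus at least $c\,\omega_0^\beta N^{-\operatorname{cost}(p)}$ for all $x$.

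*The coefficients.* With the shift acting on the first coordinate,
$$S_je_\xi(x)=\frac{\partial}{\partial t}\Big|_{t=0}\log E\exp\{te_\xi(x+h_jU)+u(x+h_jU)\}.$$
Its coefficients that are multilinear in $z$ are thus joint cumulants, which we denote by $\kappa$.

Call a list $\mathbf J=(J_1,\dots,J_k)$ of disjoint, possibly empty subsets of $\{1,\dots,n\}$ an *assignment*. Define $\xi_0\equiv\omega_0$, $\xi_j\equiv\xi_{j-1}+\sum_{l\in J_j}\omega_l$, and
$$\theta_j\equiv1\{J_j=\emptyset\}-\kappa\big(e^{\mathrm ih_j\xi_{j-1}U},\ (e^{\mathrm ih_j\omega_lU})_{l\in J_j}\big),\qquad v(\mathbf J)\equiv\prod_{j=1}^k\Big[\theta_j\prod_{l\in J_j}\omega_l^{-\gamma}\Big].$$
The coefficient of $\prod_{l\in J}z_l$ in $F_x$ is $e_{\xi_k}(x)\sum v(\mathbf J)$. The sum is over the assignments with union $J$, all of which have the same $\xi_k$.

Each $\xi_j$ is asymptotic to one of the $\omega_l$. So $h_j\xi_j$ tends to infinity or to zero like a power of $N$.

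Suppose first that $h_j\xi_j\to\infty$. All frequencies are positive, so every term in the moment expansion of $\kappa$ contains a factor $\hat\phi(h_j\xi)$ with $\xi\ge\xi_j/(n+1)$. Hence $\theta_j=1\{J_j=\emptyset\}+O(N^{-\infty})$.

Suppose instead that $h_j\xi_j\to0$. Cumulants are multilinear, and those of order at least two are unchanged by subtracting one from each argument. Expanding the exponentials gives
$$\begin{aligned}
\theta_j&\sim\tfrac12\mu_2h_j^2\xi_{j-1}^2&&\text{if }J_j=\emptyset,\\
\theta_j&\sim\mu_2h_j^2\xi_{j-1}\omega_l&&\text{if }J_j=\{l\},\\
|\theta_j|&\le Ch_j\xi_{j-1}\prod_{l\in J_j}h_j\omega_l&&\text{if }|J_j|\ge2 .
\end{aligned}$$

*No cancellation.* If $J_j\ne\emptyset$ and $h_j\xi_j\to\infty$ for some $j$, then $v(\mathbf J)=O(N^{-\infty})$. Among the other assignments, call those with every $|J_j|\le1$ *simple*. For a simple assignment, $v(\mathbf J)$ is asymptotic to a positive constant times a power of $N$.

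For any remaining assignment, keep only the largest element of each nonempty $J_j$. This changes each $\xi_j$ by a factor $1+o(1)$ and yields a simple assignment $\mathbf J'$. Each discarded index carries a factor $h_j\omega_l^{1-\gamma}\to0$ in the bound above, so $v(\mathbf J)=o(v(\mathbf J'))$.

Let $\mathbf J^*$ be a simple assignment with the largest power of $N$, and let $J$ be its union. In the sum for $J$, the simple terms are positive and all other terms are $o(v(\mathbf J^*))$. The coefficient therefore has modulus at least $v(\mathbf J^*)/2$.

Finally, our path defines a simple assignment, with $J_j=\{l\}$ when it jumps to $q_l$ at stage $j$. In $v$, a stage without a jump contributes a factor of order $N^{-2(r_j-p_j)_+}$. A jump contributes a factor of order $N^{-2r_j+p_{j-1}+p_j-\gamma p_j}$. The product is of order $\omega_0^\beta N^{-\operatorname{cost}(p)}$, and $v(\mathbf J^*)$ is at least of this order. ■

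The last lemma identifies $B$, for nonincreasing windows, as the value of a facility location problem on the line.

**Lemma 5. Order of the Windows.** For every $r$ and every nonempty finite $Q\subset[0,\bar r]$, $B(r)\le\Phi(Q)$. If $r$ is nondecreasing, then $B(r)$ is the minimum of $\Phi(Q)$ over the nonempty subsets of $\{0,r_1,\dots,r_k\}$.

**Proof.** Given $Q$, let $p_0\equiv q_0$. Set $p_j\equiv\max\{p_{j-1},\lfloor r_j\rfloor_Q\}$ if $r_j\ge q_0$, and $p_j\equiv p_{j-1}$ otherwise. This is a path, and comparison term by term gives $\operatorname{cost}(p)\le\Phi(Q)$.

Conversely, let $r$ be nondecreasing, and let $Q$ be the set of values of a path $p$. If $r_j\ge p_0$, then $p_j\le r_j$. Indeed, either $p_j=p_0$, or $p_j$ was reached by a jump at a stage $j'\le j$, in which case $p_j\le r_{j'}\le r_j$. Thus $p_j\le\lfloor r_j\rfloor_Q$, and $\operatorname{cost}(p)\ge\Phi(Q)$.

It remains to restrict the elements of $Q$. Suppose that $q\in Q$ is not in $\{0,r_1,\dots,r_k\}$. Then $\Phi$ is affine in $q$ until $q$ reaches that set or another element of $Q$. At either end of this interval, the value of $\Phi$ is no larger than its limit. Moving $q$ to one of the two ends therefore does not increase $\Phi$, and it reduces the number of such elements by one. Repeating this step completes the proof. ■
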